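# Training Through Group Normalization: A Majority Barrier and the Unique Calibrated Score

Claude

*Autonomous unpublished manuscript*

## Abstract

When GRPO scores a group of forecasts against one random outcome, dividing by the group standard deviation changes the forecast that a proper score favors. Recent work shows that every strictly proper score is distorted at some frozen policy. We ask whether training, which produces its own policies, can still end at the truth. We answer this for smooth scores on the exponential family of policies generated by large-group training. Without a stabilizer, no score leads to a truth in which one outcome has a majority. For three or more outcomes, exactly one score, up to scale and offsets, leads to every truth whose probabilities are all below one half:

$$S^\star(q,y)=\sum_j\log(1-2q_j)-2\log(1-2q_y).$$

With this score, large-group training converges to the truth from every Dirichlet initialization. From sufficiently concentrated policies, convergence holds for every group size $n\ge2$ and every stabilizer, and with high probability for sampled updates. The Brier and logarithmic scores instead lead to geometric and Fisher–Rao medians.

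## 1 Introduction

A strictly proper score makes the true distribution the best forecast in expectation (Gneiting & Raftery, 2007). GRPO does not train on that expectation. It samples several forecasts, scores them against the same outcome, and standardizes the rewards (Shao et al., 2024). An outcome that spreads the rewards widely therefore loses influence. Is there a proper score for which training reaches the truth anyway?

The closest work, Anonymous (2027), freezes the policy and shows that normalization replaces the truth $p$ by a target proportional to $p_y/(\sigma_y+\tau)$. Here $\sigma_y$ is the reward standard deviation after outcome $y$, and $\tau$ is the stabilizer. That paper also proves, for binary and multiclass outcomes, that every strictly proper score has unequal scales at some two-point policy. Training from a diffuse policy need not visit such policies. The score shapes the policy, the policy sets the scales, and the scales move the target. The frozen analysis does not say where this loop ends.

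The idea of this paper is that training ties the shape of the policy to the curvature of the score. Once the policy concentrates, each outcome pulls the forecast toward its own vertex with a force of unit length, measured in that curvature. Take the truth $(0.4,0.3,0.3)$. The forces balance near $(0.516,0.242,0.242)$ for the Brier score and at exactly $(0.8,0.1,0.1)$ for the logarithmic score. They balance at the truth only if the truth is equally far from all vertices. This requirement is a system of wave equations for the entropy of the score, and it can be solved completely.

The results are:

1. **An endpoint law and a majority barrier.** Every interior limiting forecast of unstabilized training solves one equation, which does not depend on the group size. The equation has no solution when an outcome has a majority.
2. **A score that normalization does not distort.** The score $S^\star$ has exactly equal scales at every Dirichlet policy, and its large-group flow converges globally.
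3. **Convergence for finite groups.** We retain each report's effect on its own denominator. This effect can slow concentration, but for $S^\star$ it cannot stop a concentrated policy from converging, even at $n=2$.
4. **Uniqueness.** Up to scale and offsets, no other regular score reaches all the truths that the barrier permits.

## 2 Background and Motivation

**Known distortions describe a single update.** Bereket & Leskovec (2025) traced binary overconfidence to the division in GRPO. Ye et al. (2026, Proposition 2) and Anonymous (2027, Theorem B.6) give the multiclass frozen target. The latter paper also derives the exact finite-group update on a finite vocabulary. The remedies in these works remove or replace the divisor. We keep the divisor and choose the score.

**Equal-strength votes suggest medians.** Tiwari (2026, Proposition 5) finds that the large-group stationary point of GRPO across scalar quadratic tasks approaches their median when a fixed Gaussian exploration scale is small. The geometric median has a similar interpretation through unit forces (El-Mhamdi et al., 2021), and a majority of the weight determines it. In our setting the exploration is learned, so the metric of the vote depends on the score and varies from point to point. This dependence makes calibration possible.

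**Large-group training selects a policy family.** Natural-gradient training of an unrestricted policy multiplies its density by an exponential of the advantage (Kakade, 2001; Ollivier et al., 2017). With large groups, the advantage is a linear combination of the score's coordinates, plus a constant. The policy therefore remains an exponential tilt of its initialization. We study this family at every group size.

**What remains to be decided.** Section 3 determines where training can end for a given score. Section 4 determines which scores make it end at the truth.

## 3 Where standardized training can end

There are $k\ge2$ outcomes, and $d=k-1$. The truth $p$ lies in the open simplex $\Delta^\circ$, whose vertices are $e_1,\dots,e_k$. Write

$$\mathcal P=\{p\in\Delta^\circ:\max_y p_y<1/2\},\qquad V=\Big\{v\in\mathbb R^k:\sum_y v_y=0\Big\}.$$

Reports lie in a bounded, convex, relatively open subset $\mathcal D$ of the hyperplane $\sum_yq_y=1$ that contains no vertex. The standard choice is $\mathcal D=\Delta^\circ$.

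Write $S(q)=(S(q,y))_y$. A score is **regular** if it is $C^\infty$ on $\mathcal D$ and, for each $q\in\mathcal D$, the function $Q\mapsto q\cdot S(Q)$ has its unique maximum at $q$, with negative definite Hessian there. We use the homogeneous entropy $G(sq)=s\,q\cdot S(q)$, defined for $s>0$ and $q\in\mathcal D$ (Hendrickson & Buehler, 1971). Put

$$H(q)=\nabla^2G(q),\qquad h_y(q)=\sqrt{H_{yy}(q)}.$$

The matrix $H(q)$ is positive definite on $V$ and annihilates $q$ (Appendix A). Thus $h_y(q)$ is the length of $e_y-q$ in the inner product $\langle u,v\rangle_q=u^\top H(q)v$.

Fix a smooth positive probability density $\nu_0$ on $\mathcal D$. The policies are

$$\nu_x(dQ)\propto e^{x\cdot S(Q)}\nu_0(dQ),\tag{1}$$

with $x$ in the interior of the set where this is integrable. That interior contains every $x=sq$ with $s>0$ and $q\in\mathcal D$. We call $q$ the center and $s$ the concentration, and write $\varepsilon=s^{-1/2}$.

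A group consists of independent reports $Q_1,\dots,Q_n\sim\nu_x$ and one independent outcome $Y\sim p$. With the group mean $\widehat\mu_Y$ and divisor-$n$ standard deviation $\widehat\sigma_Y$, GRPO computes

$$\widehat A_i=\frac{S(Q_i,Y)-\widehat\mu_Y}{\widehat\sigma_Y+\tau},\qquad \widehat g=\frac1n\sum_i\widehat A_i\,\nabla\log\nu_x(Q_i).$$

The case $n=\infty$ uses the population mean and standard deviation. We consider three training rules.

- The **natural flow** is $\dot x=F^{-1}\mathbb E\widehat g$, where $F=\operatorname{Cov}_{\nu_x}(S)$ is the Fisher matrix.
- The **sampled iteration** draws a fresh group at step $t$ and takes a natural-gradient step of deterministic size $\eta_t>0$ in the coordinates $(q,\log s)$.
- The **plain flow** follows $\mathbb E\widehat g$ in the coordinates $(q,\log s)$, without preconditioning.

At $n=\infty$ the natural flow is

$$\dot x_y=\frac{p_y}{\sigma_y+\tau},\tag{2}$$

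which is also the natural-gradient flow over unrestricted policies. At finite $n$, the family (1) is a restriction; Section 4.4 shows that some restriction is necessary.

Training **settles at** $q^*\in\mathcal D$ if the policy converges weakly to the point mass at $q^*$ as $t\to\infty$.

### 3.1 The update of a concentrated policy

Define

$$f(q)=\sum_yp_y\frac{e_y-q}{h_y(q)},\qquad W(q)=\sum_y\frac{p_y}{h_y(q)},\qquad J(q)=\sum_yq_y\frac{\partial_y^3G(q)}{\partial_y^2G(q)}.$$

**Theorem 3.1 (Center and concentration).** Let $S$ be regular and $2\le n\le\infty$. Suppose that $\tau=0$, or that $h_1=\dots=h_k$ on $\mathcal D$. As $s\to\infty$, uniformly for $q$ in compact subsets of $\mathcal D$, the natural flow satisfies

$$\dot q=c\varepsilon\{f(q)+O(\varepsilon)\},\tag{3}$$

$$\frac{\dot s}{s}=c\varepsilon\Big\{W(q)\Big(1+\frac{2\theta J(q)}d\Big)+O(|f(q)|+\varepsilon)\Big\}.\tag{4}$$

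The coefficients $c\in(0,1]$ and $\theta<1/2$ depend only on $n$ and $\lambda=\tau/(\varepsilon h_1(q))$. For fixed $n$, $\theta$ is bounded and $c$ is within constant factors of $1/(1+\lambda)$. At $n=\infty$, $\theta=0$. At finite $n$ and $\tau=0$,

$$\theta=\frac{2n+1}{2(n+1)(n+3)}\le\frac16.\tag{5}$$

The center responds to the leading Gaussian shape of the policy, so the group size changes only its speed. The concentration responds to the skewness of the rewards, and here a finite group contributes at leading order. Appendix B.1 computes this contribution.

### 3.2 No score survives a majority

**Theorem 3.2 (Endpoint law and majority barrier).** Let $S$ be regular, $\tau=0$, and $2\le n\le\infty$. If the natural or plain flow settles at $q^*\in\mathcal D$, then

$$p_y=\frac{q_y^*h_y(q^*)}{\sum_jq_j^*h_j(q^*)}\qquad\text{for every }y.\tag{6}$$

This forces $p\in\mathcal P$ when $k\ge3$, and $p=(1/2,1/2)$ when $k=2$.

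Equation (6) says that $k$ unit vectors with weights $p_y$ sum to zero. The other vectors cannot cancel one that has weight above $1/2$. With a majority outcome, training therefore settles at no interior report, true or false (Appendix B.2).

### 3.3 The standard scores learn medians

**Corollary 3.3 (Brier and logarithmic endpoints).** Let $k\ge3$, $\mathcal D=\Delta^\circ$, $\tau=0$, and $2\le n\le\infty$. For the Brier and logarithmic scores, the solutions of (6) are the interior minimizers of

$$\sum_yp_y|e_y-q|\qquad\text{and}\qquad\sum_yp_y\arccos\sqrt{q_y},$$

respectively. The natural flow settles at such a minimizer whenever it starts with a nearby center and a sufficiently large concentration.

The second function is half the mean Fisher–Rao distance to the vertices. For the logarithmic score, (6) reads $p_y\propto\sqrt{q^*_y(1-q^*_y)}$, which sends the truth $(0.4,0.3,0.3)$ to $(0.8,0.1,0.1)$. For the Brier score the same truth gives $q_1^*=2/\sqrt{15}$. Appendix C.2 proves the corollary.

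## 4 The calibrated score

Let $k\ge3$ and $\mathcal D^\star=\{q:\sum_yq_y=1,\ \max_yq_y<1/2\}$. The map

$$r_j(q)=\frac{1-2q_j}{k-2}$$

is an affine bijection from $\mathcal D^\star$ to $\Delta^\circ$. A model can therefore emit an ordinary probability vector $r$, from which $q$ is decoded. For $k=3$, $\mathcal D^\star=\mathcal P$. For larger $k$, $\mathcal D^\star$ also contains vectors with negative entries. Only Theorem 4.1 needs them.

The score $S^\star(q,y)=\sum_j\log(1-2q_j)-2\log(1-2q_y)$ is regular on $\mathcal D^\star$, because

$$q\cdot S^\star(q)-q\cdot S^\star(Q)=(k-2)\,\mathrm{KL}\big(r(q)\,\|\,r(Q)\big).$$

Its negative has the algebraic form of a backward-corrected cross-entropy (Patrini et al., 2017). For $k=3$ it is the complementary-label cross-entropy of Ishida et al. (2019), which was introduced for a different purpose.

With $s=\sum_yx_y$ and $a_j=s-2x_j$, the entropy of $S^\star$ satisfies

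$$G^\star(x)=\sum_ja_j\log a_j-(k-2)s\log s,\qquad \partial_y^2G^\star=\sum_j\frac1{a_j}-\frac{k-2}s.\tag{7}$$

The second derivative does not depend on $y$, since $\partial_ya_j=\pm1$.

### 4.1 Exact calibration for large groups

**Theorem 4.1 (Dirichlet policies are undistorted).** Let $r(Q)$ have any Dirichlet law, with parameters $\alpha_1,\dots,\alpha_k>0$. Then, for every outcome $y$,

$$\operatorname{Var}S^\star(Q,y)=\sum_j\psi'(\alpha_j)-(k-2)^2\,\psi'\Big(\sum_j\alpha_j\Big),\tag{8}$$

where $\psi'$ is the trigamma function. For every $\tau\ge0$, the large-group update is therefore a positive multiple of the proper-score gradient, in any parameterization of these policies. For every $p\in\mathcal P$, the large-group natural flow settles at $p$ from every Dirichlet initialization.

This is consistent with the impossibility theorem of Anonymous (2027), whose witnesses are two-point policies. The flow never leaves the Dirichlet family (Appendix D.1).

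### 4.2 Convergence at every group size

**Theorem 4.2 (Finite-group calibration).** Use $S^\star$ on $\mathcal D=\mathcal P$ or $\mathcal D=\mathcal D^\star$, with any $\nu_0$. Fix $p\in\mathcal P$, a finite $n\ge2$, $\tau\ge0$, and a compact set $K_0\subset\mathcal D$. There are constants $\bar s$ and $C$ such that the following hold for every initial center in $K_0$ and initial concentration at least $\bar s$.

1. The natural flow settles at $p$.
2. If $\sum_t\eta_t=\infty$, the sampled iteration settles at $p$ with probability at least $1-C\sum_t\eta_t^2$.
3. The plain flow settles at $p$ if the initial center is also sufficiently close to $p$.

The first two statements allow a confidently wrong initial policy. By (7), $f(q)$ points straight at $p$ and $J=-1$. The factor $1+2\theta J/d$ in (4) then exceeds $1/2$ for every group size and stabilizer (Appendix D.2).

The barrier depends on how outcomes are labeled. Given any $p\in\Delta^\circ$, including a binary one, append to $Y$ a fair coin shared by the group. The resulting $2k$ outcomes all have probability below $1/2$. Theorem 4.2 applies to forecasts of this refined outcome, and adding their coordinates in pairs recovers $p$.

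### 4.3 No other score works

**Theorem 4.3 (Uniqueness).** Let $k\ge3$, and let $S$ be regular on a domain containing $\mathcal P$. Suppose that for each $p\in\mathcal P$, some natural or plain flow with $\tau=0$ settles at $p$. Its group size, base density, and initialization may depend on $p$. Then

$$S(q,y)=A\,S^\star(q,y)+B_y\qquad\text{on }\mathcal P$$

for constants $A>0$ and $B_1,\dots,B_k$.

Putting $q^*=p$ in (6) gives the wave equations $\partial_1^2G=\dots=\partial_k^2G$. Their solutions split into plane waves, one for each division of the outcomes into two camps. Homogeneity makes each nontrivial wave singular where its camps have equal probability. Inside $\mathcal P$, this excludes every division with at least two outcomes on each side. Homogeneity also fixes the relative coefficients of the remaining waves (Appendix D.3).

Since $S^\star$ is unbounded as any $q_j\uparrow1/2$, no regular score on the whole simplex reaches every truth in $\mathcal P$.

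### 4.4 Finite groups need a policy restriction

**Proposition 4.4 (Unrestricted policies do not settle).** Let $S$ be regular, $k\ge3$, $\tau=0$, and $2\le n<\infty$. Let positive probability densities follow the unrestricted natural flow

$$\partial_t\log\nu_t(Q)=\mathbb E[\widehat A_1\mid Q_1=Q].$$

Then they settle at no point of $\mathcal D\cap\Delta^\circ$.

Against $n-1$ nearly identical reports, a deviating report faces a majority vote among the outcomes. Some deviation always wins this vote. This is the instability of spatial voting described by Plott (1967); Appendix B.3 gives a direct proof.

## 5 Conclusion

Every strictly proper score is distorted at some frozen policy, but $S^\star$ is undistorted on the Dirichlet policies that its large-group training generates. Up to scale and offsets, it is the only regular score that reaches every truth in $\mathcal P$. Without stabilization, and for three or more outcomes, no regular score reaches any other truth.

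These results concern one prompt, continuous reports, and fresh updates without clipping or a KL penalty. The barrier and uniqueness theorems assume $\tau=0$. Finite-group convergence uses the family (1) and a concentrated start. We have not proved it from diffuse starts, and we report no experiments with language models.

## References

Anonymous. Proper scoring under group reward normalization: Target distortion and exact finite-group updates. Submission to ICLR, 2027.

M. Bereket and J. Leskovec. Uncalibrated reasoning: GRPO induces overconfidence for stochastic outcomes. arXiv:2508.11800, 2025.

E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, and L.-N. Hoang. On the strategyproofness of the geometric median. arXiv:2106.02394, 2021.

R. A. Fisher. The moments of the distribution for normal samples of measures of departure from normality. *Proceedings of the Royal Society A*, 130:16–28, 1930.

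T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378, 2007.

A. D. Hendrickson and R. J. Buehler. Proper scores for probability forecasters. *Annals of Mathematical Statistics*, 42:1916–1921, 1971.

T. Ishida, G. Niu, A. K. Menon, and M. Sugiyama. Complementary-label learning for arbitrary losses and models. *ICML*, 2019.

S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. *Journal of Machine Learning Research*, 18, 2017.

G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

C. R. Plott. A notion of equilibrium and its possibility under majority rule. *American Economic Review*, 57:787–806, 1967.

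Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

N. Tiwari. One order, one vote: How GRPO's reward normalization reweights an execution desk, measured exactly. arXiv:2612.09851, 2026.

L. Ye, R. Zhang, X. Liu, Z. Li, Y. He, Q. Yin, P. Nigam, and C. Zhang. AlphaBet: Reinforcement learning for LLM event forecasting agents. arXiv:2610.22684, 2026.

**Guide to the appendix.** Appendix A describes concentrated policies. Appendix B derives the update and the two obstructions. Appendix C gives a convergence criterion, and Appendix D treats $S^\star$.

## A Tools for concentrated policies

Since $G(x)=\max_Qx\cdot S(Q)$, the envelope theorem gives $\nabla G(sq)=S(q)$. Hence $H(q)q=0$, and the derivative of $S$ at $q$ along $v\in V$ is $H(q)v$. The regret $\ell_q(Q)=q\cdot\{S(q)-S(Q)\}$ therefore satisfies

$$\frac{d}{dt}\ell_q(q+tv)=t\,v^\top H(q+tv)v.$$

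Its Hessian at $q$ is $H(q)|_V$, which is positive definite by regularity, and $\ell_q$ increases along rays from $q$.

The Fisher matrix is invertible. Indeed, if $x\cdot S$ is constant, then $x$ is parallel to every $q\in\mathcal D$, so $x=0$.

All estimates below are uniform for $q$ in a compact subset of $\mathcal D$.

**Tails.** Outside a fixed small neighborhood of $q$, we have $\ell_q\ge\kappa>0$, and so $e^{-s\ell_q}\le e^{-(s-1)\kappa}e^{-\ell_q}$ for $s\ge1$. All moments of $S$ under $e^{-\ell_q}\nu_0$ are bounded, because $q$ is an interior parameter of (1). Also, $\int e^{-s\ell_q}d\nu_0$ is at least a constant times $s^{-d/2}$. The complement of the neighborhood thus contributes an exponentially small amount to every moment of $S$ under $\nu_{sq}$. We omit these contributions below.

**Lemma A.1 (Settling in parameters).** For $q^*\in\mathcal D$, the policies $\nu_x$ converge weakly to the point mass at $q^*$ if and only if eventually $x=sq$ with $s\to\infty$ and $q\to q^*$.

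*Proof.* The tail bound gives sufficiency. For necessity, a bounded subsequence of parameters would have bounded density ratios near $q^*$, which prevents concentration. Hence $|x|\to\infty$.

Let $z$ be a limit point of $x/|x|$. If $z\cdot S(Q)>z\cdot S(q^*)$ for some $Q$, then along a subsequence a small ball around $Q$ has exponentially more mass than one around $q^*$. Thus $q^*$ maximizes $z\cdot S$. The first-order condition makes $z$ parallel to $q^*$, and regularity excludes a negative multiple. □

Fix an outcome $y$, write $h=h_y(q)$, and define

$$\xi=\frac{S(Q,y)-S(q,y)}{\varepsilon h},\qquad T_v=\frac{v\cdot\{S(Q)-S(q)\}}{\varepsilon}\quad(v\in V),\qquad \rho=-s\,\ell_q(Q).$$

**Lemma A.2 (Local expansion).** Near $q$, one can complete $\xi$ to coordinates $(\xi,\zeta)\in\mathbb R\times\mathbb R^{d-1}$ in which the density of $\nu_{sq}$ is the standard Gaussian density times

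$$1+\varepsilon\Big\{\frac{\Gamma_y}6(\xi^3-3\xi)+l_y\xi+l_y'\cdot\zeta\Big\},\qquad \Gamma_y=\frac{\partial_y^3G(q)}{h^3}.\tag{9}$$

The coefficients are bounded, and the error is $O(\varepsilon^2)$ in every polynomially weighted $L^1$ norm. Moreover,

$$\rho=-\frac{\xi^2+|\zeta|^2}2+\frac{\varepsilon\Gamma_y}6\xi^3+O(\varepsilon^2),\qquad T_v=\frac{\langle v,e_y-q\rangle_q}{h}\,\xi+v'\cdot\zeta+O(\varepsilon|v|),\tag{10}$$

where $v'$ is linear in $v$ and the remainders carry polynomial factors in $(\xi,\zeta)$.

*Proof.* The function $w=S(Q,y)-S(q,y)$ has the nonzero differential $\langle e_y-q,\cdot\rangle_q$ at $q$, so it can serve as a first coordinate. Apply the Morse lemma with parameter $w$ to the remaining coordinates. This gives a chart $(w,z)$ in which

$$\ell_q=I(w)+\frac{|z|^2}2,\qquad I(0)=I'(0)=0.$$

The charts depend smoothly on $q$ locally, and a finite cover gives uniformity.

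For small $t$, the maximizer of $(q+te_y)\cdot S$ lies in the chart, so

$$G(q+te_y)-G(q)-tS(q,y)=\max_w\{tw-I(w)\}.$$

Comparing Taylor coefficients gives

$$I(w)=\frac{w^2}{2h^2}-\frac{\Gamma_yw^3}{6h^3}+O(w^4).$$

Substitute $w=\varepsilon h\xi$ and $z=\varepsilon\zeta$. This proves the expansion of $\rho$. To first order, $(\xi,\zeta)$ are orthonormal coordinates of $(Q-q)/\varepsilon$ for $\langle\cdot,\cdot\rangle_q$, with first axis $(e_y-q)/h$. This proves the expansion of $T_v$.

The density is proportional to $e^\rho$ times a smooth positive function of $(w,z)$. Taylor expansion gives (9). In a small enough chart, the remainder is at most $\varepsilon^2$ times a polynomial times $e^{-(\xi^2+|\zeta|^2)/4}$. The first-order term is odd, so normalization changes only the remainder. □

Gaussian moments and (9)–(10) give, for bounded $u,v\in V$,

$$\operatorname{Cov}(T_u,T_v)=\langle u,v\rangle_q+O(\varepsilon),\qquad \operatorname{Cov}(T_v,\rho)=O(\varepsilon),\qquad \operatorname{Var}\rho=\frac d2+O(\varepsilon).\tag{11}$$

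They also give $\operatorname{Cov}(\xi,\xi^2)=\varepsilon(\Gamma_y+2l_y)+O(\varepsilon^2)$, and hence

$$\operatorname{Cov}(\xi,\rho)=-\varepsilon l_y+O(\varepsilon^2).\tag{12}$$

Let $\xi^{(y)}$ denote $\xi$ for outcome $y$. By definition, $\rho=\varepsilon^{-1}\sum_yq_yh_y\xi^{(y)}$. Taking the covariance of this identity with $\rho$ yields

$$-\sum_yq_yh_yl_y=\frac d2+O(\varepsilon).\tag{13}$$

## B Updates and endpoints

### B.1 Proof of Theorem 3.1

**One outcome.** Take $n$ finite and condition on $Y=y$. Let $\bar\xi$ and $R$ be the group mean and standard deviation of $\xi_1,\dots,\xi_n$. Put $U_i=(\xi_i-\bar\xi)/R$. Then, exactly,

$$\widehat A_i=\omega U_i,\qquad \omega=\frac R{R+\lambda}.$$

By hypothesis, $\lambda$ is the same for all outcomes. We also have

$$\frac{\min(R,1)}{1+\lambda}\le\omega\le\frac{\max(R,1)}{1+\lambda}.\tag{14}$$

Write $\mathbb E_0$ for expectation over a standard Gaussian sample. Set $c_j=\mathbb E_0[\omega R^j]$ and $c=c_1\le\mathbb E_0R\le1$. By (14), each $c_j$ is within constant factors of $1/(1+\lambda)$.

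Since $|U_i|\le\sqrt n$, we may integrate the advantages against the $n$-fold product of (9), and every error acquires a factor $O(c)$. This step does not differentiate the advantage, so it also covers $\tau=0$.

For a statistic $X$, write $[X]=n^{-1}\sum_i\widehat A_iX_i$. Constants have $[1]=0$. With $m_j=n^{-1}\sum_iU_i^j$,

$$[\xi]=\omega R,\qquad[\xi^2]=\omega(2\bar\xi R+R^2m_3),\qquad[\xi^3]=\omega(3\bar\xi^2R+3\bar\xi R^2m_3+R^3m_4),$$

$$\sum_i(\xi_i^3-3\xi_i)=n(\bar\xi^3+3\bar\xi R^2-3\bar\xi+R^3m_3).$$

For a Gaussian sample, $\bar\xi\sim N(0,1/n)$, $R$, and $U$ are independent. The sample skewness and kurtosis satisfy (Fisher, 1930)

$$\mathbb E_0m_3=0,\qquad\mathbb E_0m_3^2=\frac{6(n-2)}{(n+1)(n+3)},\qquad\mathbb E_0m_4=\frac{3(n-1)}{n+1}.$$

These formulas include $n=2$, where $m_3=0$ and $m_4=1$. It follows that $\mathbb E_0[\xi^2]=0$ and

$$\mathbb E_0[\xi^3]=\frac{3c_1}n+\frac{3(n-1)c_3}{n+1},\qquad \mathbb E_0\Big([\xi^2]\sum_i\xi_i\Big)=2c_1,$$

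$$\mathbb E_0\Big([\xi^2]\sum_i(\xi_i^3-3\xi_i)\Big)=\frac{6c_1}n+6c_3-6c_1+\frac{6n(n-2)c_5}{(n+1)(n+3)}.$$

Insert (9) and (10). To the orders retained, every term containing $\zeta$ vanishes, either by oddness or because $[1]=0$. We obtain

$$\mathbb E\big([T_v]\mid y\big)=c\Big\{\frac{\langle v,e_y-q\rangle_q}{h_y}+O(\varepsilon|v|)\Big\},\qquad \mathbb E\big([\rho]\mid y\big)=c\varepsilon\{-l_y+\theta\Gamma_y+O(\varepsilon)\},\tag{15}$$

where

$$\theta=\frac12-\frac{c_3}{(n+1)c_1}-\frac{n(n-2)c_5}{2(n+1)(n+3)c_1}.$$

This is below $1/2$ and bounded uniformly in $\lambda$. At $\lambda=0$, the chi-squared law of $nR^2$, with $n-1$ degrees of freedom, gives $c_3=c_1$ and $c_5=(n+2)c_1/n$. This proves (5).

At $n=\infty$, the conditional mean of $[X]$ is replaced by $\operatorname{Cov}(\xi,X)/(\sqrt{\operatorname{Var}\xi}+\lambda)$. Equations (10) and (12) then give (15) with $c=1/(1+\lambda)$ and $\theta=0$.

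**Averaging outcomes.** The definition of $f$ gives $p_y=h_y(Wq_y+f_y)$. Also, $\sum_yq_yh_y\Gamma_y=J$. Averaging (15) and using (13),

$$\mathbb E[T_v]=c\{\langle v,f\rangle_q+O(\varepsilon|v|)\},\qquad \mathbb E[\rho]=c\varepsilon\Big\{W\Big(\frac d2+\theta J\Big)+O(|f|+\varepsilon)\Big\}.\tag{16}$$

**Solving for the natural gradient.** Put $u=\dot q/\varepsilon$ and $b=\dot s/s$. Then $\dot x\cdot S=T_u+b\rho$, up to a constant. The equation $F\dot x=\mathbb E\widehat g$ becomes

$$\operatorname{Cov}(T_v,T_u+b\rho)=\mathbb E[T_v]\quad(v\in V),\qquad \operatorname{Cov}(\rho,T_u+b\rho)=\mathbb E[\rho].\tag{17}$$

By (11), this system is uniformly positive definite and its off-diagonal blocks are $O(\varepsilon)$. Thus $|u|+|b|=O(c)$, and the first equation gives $u=c\{f+O(\varepsilon)\}$. The cross term in the second equation is then $O(c\varepsilon(|f|+\varepsilon))$. Solving for $b$ gives (4). □

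We record two consequences. First, the plain flow has $v\cdot\dot q=\varepsilon^{-1}\mathbb E[T_v]$ for $v\in V$, so

$$v\cdot\dot q=\frac c\varepsilon\{\langle v,f\rangle_q+O(\varepsilon|v|)\},\qquad \frac{\dot s}s=\mathbb E[\rho].\tag{18}$$

Second, the sampled iteration solves (17) with $[T_v]$ and $[\rho]$ in place of their means. These have bounded second moments, by (11), $[1]=0$, and $|\widehat A_i|\le\sqrt n$. Its increments in $(q,\log s)$ therefore have conditional variance $O(\eta_t^2)$.

### B.2 Proof of Theorem 3.2

By Lemma A.1, $s\to\infty$ and $q\to q^*$. At $\tau=0$, $c$ is a positive constant.

For the natural flow, (4) shows that $\sqrt s$ grows at most linearly, so $\int\varepsilon\,dt=\infty$. Convergence of $q$ and (3) then force $f(q^*)=0$. For the plain flow, (18) with $v=f(q^*)$ gives the same conclusion.

The equation $f(q^*)=0$ reads $p_y/h_y=Wq_y^*$. This proves (6) and shows that $q^*\in\Delta^\circ$.

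The vectors $(e_y-q^*)/h_y$ have unit length for $\langle\cdot,\cdot\rangle_{q^*}$, and their $p$-weighted sum is zero. The triangle inequality gives $p_y\le1-p_y$ for every $y$. If $k\ge3$, no two of these vectors are parallel, because an interior point lies on no line through two vertices. The inequality is then strict. □

### B.3 Proof of Proposition 4.4

Suppose that the policy settles at $q^*\in\mathcal D\cap\Delta^\circ$. Let $Q$ satisfy $S(Q,y)\ne S(q^*,y)$ for every $y$. The advantage is bounded, and it is continuous at the group $(Q,q^*,\dots,q^*)$. Hence

$$\partial_t\log\nu_t(Q)\longrightarrow\sqrt{n-1}\sum_yp_y\operatorname{sign}\{S(Q,y)-S(q^*,y)\}.\tag{19}$$

Consider $v\mapsto\sum_yp_y\operatorname{sign}\langle e_y-q^*,v\rangle_{q^*}$ on $V$. This function is odd. Its $k$ discontinuity hyperplanes are distinct, and crossing only the $y$th changes its value by $2p_y$. It is therefore positive at some $v$ outside all the hyperplanes.

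For small $\delta>0$, the limit (19) is then positive on a neighborhood of $q^*+\delta v$. The density tends to infinity at every point of that neighborhood, which contradicts Fatou's lemma. □

## C Convergence

### C.1 An attraction criterion

**Lemma C.1.** Work under the hypotheses of Theorem 3.1. Let $K\subset\mathcal D$ be compact and convex, with $q^*$ in its relative interior. Let

$$N(v)=\inf\{t>0:q^*+v/t\in K\}$$

be its gauge. Suppose there are $\kappa,\beta,\delta_0>0$ such that

$$N(q+\delta f(q)-q^*)\le(1-\kappa\delta)N(q-q^*)\qquad(q\in K,\ 0\le\delta\le\delta_0),\tag{20}$$

and, for every value that $\theta$ takes,

$$W(q^*)\{1+2\theta J(q^*)/d\}\ge\beta.\tag{21}$$

Then, for every compact $K_0$ in the relative interior of $K$, statements 1 and 2 of Theorem 4.2 hold with limit $q^*$. Statement 1 also holds at $n=\infty$.

*Proof.* The gauge is sublinear and comparable to the Euclidean norm on $V$. Condition (20) gives $f(q^*)=0$, so $|f(q)|\le CN(q-q^*)$ on $K$. We treat the iteration first. We may assume $\sum\eta_t^2\le1$, since otherwise the claim is vacuous for $C\ge1$.

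*Noise.* Fix a small $\gamma>0$; the constants below do not depend on it. Stop the process when $q_t\notin K$ or $\varepsilon_t>\gamma$. Put $\delta_t=\eta_tc\,\varepsilon_t\le\gamma$, with $c$ evaluated at step $t$. Before stopping, Theorem 3.1 gives

$$q_{t+1}=q_t+\delta_t\{f(q_t)+O(\varepsilon_t)\}+M_{t+1}-M_t,$$

$$\log s_{t+1}=\log s_t+\delta_tB_t+M'_{t+1}-M'_t,$$

where $|B_t|\le C$ and $B_t\ge\beta-CN(q_t-q^*)-C\varepsilon_t$. The martingales $M$ and $M'$ start at zero, are frozen after stopping, and have increments of conditional variance $O(\eta_t^2)$. They converge almost surely. By Doob's inequality, both stay within $\gamma$ of zero except on an event of probability at most $C\gamma^{-2}\sum\eta_t^2$. Work outside that event.

*The center stays in $K$.* Put $N_t=N(q_t-M_t-q^*)$ and $\Pi_t=\prod_{j<t}(1-\kappa\delta_j)$. While $q_t-M_t\in K$, condition (20) and the Lipschitz continuity of $f$ give

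$$N_{t+1}\le(1-\kappa\delta_t)N_t+C\gamma\delta_t.$$

It follows that

$$N_t\le\Pi_tN_0+C\gamma/\kappa.\tag{22}$$

The initial value $N_0$ is bounded away from $1$ on $K_0$. For small $\gamma$, induction therefore keeps both $q_t-M_t$ and $q_t$ in $K$, up to and including any stopping time.

*The concentration stays large.* Telescoping gives $\sum_t\delta_t\Pi_t\le1/\kappa$. With (22) and small $\gamma$, this yields

$$\log s_t\ge\log s_0+\frac\beta2\sum_{j<t}\delta_j-C.\tag{23}$$

A large enough $\bar s$ thus keeps $\varepsilon_t\le\gamma$, and the process never stops.

*The limit.* If $\sum\delta_t$ were finite, $\log s_t$ would converge. Then $c\,\varepsilon_t$ would be bounded below, contradicting $\sum\eta_t=\infty$. So $\sum\delta_t=\infty$, and (23) gives $s_t\to\infty$.

Given a small $\gamma'>0$, choose $t_0$ after which $\varepsilon_t\le\gamma'$ and $|M_t-M_{t_0}|\le\gamma'$. Restarting (22) at $t_0$ gives $\limsup N(q_t-q^*)\le C\gamma'$. Hence $q_t\to q^*$, and Lemma A.1 completes the proof for the iteration.

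For the flow, (20) bounds the upper right derivative of $N=N(q-q^*)$ by $c\varepsilon(-\kappa N+C\varepsilon)$. The same argument applies with $M=M'=0$, with $\int c\varepsilon\,dt$ in place of $\sum\delta_j$, and with $\Pi_t=\exp(-\kappa\int_0^t c\varepsilon)$. The solution exists for all time because $\dot s=O(\sqrt s)$. □

### C.2 Proof of Corollary 3.3

For the Brier score, $G(x)=|x|^2/s-s$ and $\partial_y^2G=2|se_y-x|^2/s^3$. The vector $se_y-x$ does not depend on $x_y$, so $J=-3$. Here $h_y=\sqrt2\,|e_y-q|$, and $f$ is a positive multiple of the negative gradient of $\Phi(q)=\sum_yp_y|e_y-q|$.

For the logarithmic score, $\partial_y^2G=1/x_y-1/s$. This gives $J=-(k+1)$ and

$$f(q)=\sum_yp_y\sqrt{\frac{q_y}{1-q_y}}\,(e_y-q).$$

This is the negative Fisher–Rao gradient of $\Phi(q)=2\sum_yp_y\arccos\sqrt{q_y}$. Under $q\mapsto\sqrt q$, each arccosine is a distance on the unit sphere, and that distance is below $\pi/2$.

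In both cases, each distance has a positive semidefinite Hessian in the relevant metric, with kernel spanned by $e_y-q$. These directions are not parallel, so $\Phi$ is strictly geodesically convex. A zero $q^*$ of $f$ is therefore its unique minimizer, and $\nabla^2\Phi(q^*)$ is positive definite.

In the inner product defined by $\nabla^2\Phi(q^*)$, we have $\langle q-q^*,f(q)\rangle\le-\kappa'|q-q^*|^2$ near $q^*$, for some $\kappa'>0$. Also $|f(q)|=O(|q-q^*|)$. Hence (20) holds on a small ellipsoid.

Finally, $0\le\theta\le1/6$ and $-J\le2d$ for both scores when $k\ge3$. Thus $1+2\theta J/d\ge1/3$, and Lemma C.1 applies. □

## D Calibration and uniqueness

### D.1 Proof of Theorem 4.1

Up to an additive constant,

$$S^\star(Q,y)=\sum_j(1-2\cdot\mathbf 1\{j=y\})\log r_j(Q).$$

These coefficients have square one and sum to $k-2$. For a Dirichlet vector,

$$\operatorname{Cov}(\log r_i,\log r_j)=\mathbf 1\{i=j\}\psi'(\alpha_j)-\psi'\Big(\sum_l\alpha_l\Big).$$

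This proves (8). Call the common standard deviation $\sigma$. The large-group update is the proper-score gradient divided by $\sigma+\tau$.

Take $\nu_0$ uniform on $\mathcal D^\star$. Then (1) is the Dirichlet law with $\alpha_j=1+a_j(x)$. The linear map $x\mapsto a(x)$ is invertible, so every Dirichlet law occurs. Equation (2) gives

$$\alpha_j(t)=\alpha_j(0)+(1-2p_j)L(t),\qquad \dot L=\frac1{\sigma+\tau},\qquad L(0)=0.$$

Along this ray, $\sigma^2\le\sum_j\psi'(\alpha_j(0))$. Also, $L\sigma^2\to h_1(p)^2>0$ as $L\to\infty$, by (7), (8), and $\psi'(z)\sim1/z$. Thus $\dot L$ lies between a positive constant and $C\sqrt{1+L}$. The solution exists for all time, and $L\to\infty$. The Dirichlet law concentrates at $r(p)$, so the policy settles at $p$. □

### D.2 Proof of Theorem 4.2

By (7), all $h_y$ equal one function $h$, so Theorem 3.1 applies for every $\tau\ge0$. We have $f(q)=(p-q)/h(q)$ and $W=1/h$. The common second derivative in (7) is homogeneous of degree $-1$, so Euler's identity gives $J=-1$.

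Choose a compact convex $K\subset\mathcal D$ with $K_0\cup\{p\}$ in its relative interior. Then

$$q+\delta f(q)-p=\Big(1-\frac\delta{h(q)}\Big)(q-p),$$

which gives (20) with $\kappa=1/\max_Kh$ and $\delta_0=\min_Kh$. Since $\theta<1/2$ and $d\ge2$, condition (21) holds with $\beta=1/(2h(p))$. Lemma C.1 proves statements 1 and 2.

For statement 3, use (16) and (18). On a small closed Euclidean ball around $p$, and for large $s$, there are positive constants such that

$$\frac{d}{dt}|q-p|\le\frac c\varepsilon\{-\kappa'|q-p|+C\varepsilon\},\qquad \beta'c\varepsilon\le\frac{\dot s}s\le Cc\varepsilon.$$

For large $\bar s$, the ball is invariant and $s$ increases, without blowing up in finite time. If $s$ stayed bounded, $c\varepsilon$ would be bounded below, contradicting the second estimate. Hence $s\to\infty$ and $\int c\varepsilon\,dt=\infty$. It follows that $\int(c/\varepsilon)\,dt=\infty$, and the first estimate gives $q\to p$. □

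### D.3 Proof of Theorem 4.3

Theorem 3.2 with $q^*=p$ gives $h_1=\dots=h_k$ on $\mathcal P$. By homogeneity,

$$\partial_1^2G=\dots=\partial_k^2G\tag{24}$$

on the open convex cone $\mathcal C=\{sq:s>0,\ q\in\mathcal P\}$. We solve this system by d'Alembert's factorization.

**Isolating the waves.** For a sign vector $\chi\in\{-1,1\}^k$ with $\chi_1=1$, put

$$L_\chi=\prod_{j=2}^k\frac{\partial_1+\chi_j\partial_j}2.$$

These operators satisfy $\sum_\chi L_\chi=\partial_1^{k-1}$. For another such sign vector $\chi'$ and a smooth function $\varphi$,

$$L_\chi\{\varphi(\chi'\cdot x)\}=\mathbf 1\{\chi=\chi'\}\,\varphi^{(k-1)}(\chi\cdot x).\tag{25}$$

By (24), $(\partial_1-\chi_j\partial_j)L_\chi G=0$ for every $j\ge2$. These $k-1$ directions span the hyperplane $\chi\cdot x=0$. Since $\mathcal C$ is convex,

$$L_\chi G=\varphi_\chi(\chi\cdot x)$$

for a smooth function $\varphi_\chi$ on the interval $\chi\cdot\mathcal C$. This function is positively homogeneous of degree $2-k<0$.

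**Removing the singular waves.** If $\chi\cdot x$ vanishes somewhere in $\mathcal C$, then $\varphi_\chi$ is bounded near zero. Its negative degree forces $\varphi_\chi=0$.

This happens whenever $\chi$ has at least two entries of each sign: spread mass $1/2$ uniformly over each sign class to obtain a point of $\mathcal P$. Up to sign, the remaining linear forms are $s,a_1,\dots,a_k$. They are positive on $\mathcal C$ and pairwise nonproportional. For each of them, $\varphi_\chi$ is a constant multiple of the form raised to the power $2-k$.

The $(k-1)$th derivative of $t\log t$ is a nonzero multiple of $t^{2-k}$. By (25), we can therefore choose constants $\beta_0,\dots,\beta_k$ so that

$$E=G-\beta_0\,s\log s-\sum_j\beta_j\,a_j\log a_j$$

satisfies $L_\chi E=0$ for every $\chi$. Summing over $\chi$ gives $\partial_1^{k-1}E=0$. The function $E$ also satisfies (24), so $\partial_j^{2k}E=\partial_1^{2k}E=0$ for every $j$. Hence $E$ is a polynomial.

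**Fixing the coefficients.** Apply $x\cdot\nabla-1$, which annihilates $G$:

$$(x\cdot\nabla-1)E=-\beta_0s-\sum_j\beta_ja_j.$$

This operator multiplies the degree-$m$ part of a polynomial by $m-1$. The left side therefore has no linear part, while the right side is linear. Both sides vanish.

It follows that $E=B\cdot x$ for a constant vector $B$, and that

$$\beta_0+\sum_j\beta_j-2\beta_y=0\qquad\text{for every }y.$$

Thus $\beta_1=\dots=\beta_k=A$ and $\beta_0=-(k-2)A$, so $G=AG^\star+B\cdot x$. Taking gradients gives $S=AS^\star+B$ on $\mathcal P$. Regularity of $S$ forces $A>0$. □
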